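# An Optimal Approximation Scheme for Inference with Choice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural extension of a choice assessment collects all rejections that follow from a subject's earlier choices and the coherence axioms. We show that it can be approximated conservatively, with any tolerance $\varepsilon$, in time $N^{O(m\ln k/\varepsilon^2)}$. Here $N$ is the input length, $k$ bounds the number of options left unrejected in each earlier choice, and $m$ bounds the number left unrejected, at that tolerance, in the new one. The numbers of states, earlier choices and offered options are all unrestricted. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor, in all three parameters at once. We also prove, unconditionally, that the same exponent determines how many earlier choices are needed to justify a rejection.

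## 1 Introduction

A subject who is uncertain about the state of the world can often reject some of her options without being able to single out a best one. Choice functions describe such behaviour directly, and coherence axioms [6, 7, 16] say which combinations of rejections are rational. Decadt, De Bock and De Cooman [8] turned the axioms of [7] into a method of inference. Their natural extension rejects an option exactly when every coherent continuation of the subject's earlier choices rejects it.

Whether this method is practical depends on what it costs. The algorithm in [8] solves linear feasibility problems for every element of a Cartesian product whose size is exponential in the number of earlier rejections. So does its counterpart for E-admissibility [10]. Simplification rules [8, 9] can shrink this product, but we know of no polynomial bound for them. The future work listed in [8] includes finding out how far assessments can be simplified, and how the cost scales with the number of assessed option sets, their size, the number of states and the size of the new option set.

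We settle both matters for inference with a tolerance $\varepsilon$, one decision problem at a time. Our algorithm never makes an unwarranted rejection. It finds every rejection that would still follow if each earlier rejection were trusted only up to $\varepsilon$ units of utility. The degree of its polynomial running time depends only on $\varepsilon$ and on the amount of *indecision*: the number $k$ of options that survived an earlier choice, and the number $m$ that survive the new one. This degree is $O(m\ln k/\varepsilon^2)$, and we prove matching lower bounds.

Several ingredients come from elsewhere. Tolerances for choice functions were studied by Troffaes [17], who approximates a given credal set by a grid whose size is exponential in the number of states. The sampling lemma of Althöfer [2] and Lipton and Young [14] would give a quasi-polynomial algorithm for our problem, with $\ln N$ in place of $\ln k$. To reach polynomial time, we use multiplicative weights [4] and branch over the possible updates, much as Bădoiu, Har-Peled and Indyk [5] branch over cluster assignments. Margins also control the complexity of non-convex learning problems [11, 12, 15], and our simplification theorem is related to approximate Helly theorems for convex sets [1]. Our lower bounds combine the Hadamard code with the majority encoding for classical random access codes [3].

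Section 2 recalls the natural extension, and Section 3 introduces the tolerance and states the main result. The algorithm is developed in Sections 4 and 5. Section 6 applies it to the simplification of assessments, Section 7 discusses the lower bounds, and Section 8 concludes. All proofs are in the Appendix.

## 2 Choice functions and natural extension

Let $\mathcal X$ be a finite set of $d\ge2$ states. An *option* is a vector $u\in\mathbb R^{\mathcal X}$ of utilities, and we identify real numbers with constant options. The order $\le$ is pointwise, and $u$ is *positive* if $u\ge0$ and $u\ne0$. We write $\mathscr Q$ for the set of all finite option sets, and $A-u:=\{v-u: v\in A\}$.

A choice function $C$ maps each $A\in\mathscr Q$ to the subset $C(A)$ of options that are not rejected. It is convenient to describe it by listing the option sets that the subject believes to contain an option better than zero.

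**Definition 1** ([6]). *A set $K\subseteq\mathscr Q$ is* coherent *if, for all $A,B\in K$:*

- $\mathrm K_0$. $A\setminus\{0\}\in K$;
- $\mathrm K_1$. $\{0\}\notin K$;
- $\mathrm K_2$. *$\{u\}\in K$ for every positive $u$;*
- $\mathrm K_3$. *$\{\lambda_{u,v}u+\lambda'_{u,v}v: u\in A,\ v\in B\}\in K$ whenever all $\lambda_{u,v},\lambda'_{u,v}\ge0$ and $\lambda_{u,v}+\lambda'_{u,v}>0$;*
- $\mathrm K_4$. *every finite superset of $A$ belongs to $K$.*

The coherent choice functions are exactly those of the form
$$C_K(A):=\{u\in A:(A-u)\setminus\{0\}\notin K\}$$
with $K$ coherent [8, Sect. 4].

An *assessment* will be a finite set $\mathcal A=\{A_1,\dots,A_n\}\subseteq\mathscr Q$. It is *consistent* if some coherent $K$ includes it. Its *natural extension* $\operatorname{Ex}(\mathcal A)$ is the intersection of all such $K$, or $\mathscr Q$ if there are none. An observed choice $C(A)$ contributes the option set $C(A)-u$ to the assessment for each rejected $u\in A$. The natural extension of the observed choices is then $C_{\operatorname{Ex}(\mathcal A)}$ [8, Sect. 4].

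*Example 1.1.* A vendor has a stall at a festival where the weather will be cold, mild or hot. Selling soup, sandwiches or ice cream corresponds to $v_1:=(1,0,0)$, $v_2:=(0,1,0)$ and $v_3:=(0,0,1)$. She has rejected $v_2$ from $\{v_1,v_2,v_3\}$, and has preferred $v_2$ to subletting her stall for a sure $0.3$. Her assessment consists of $A_1:=\{v_1-v_2,v_3-v_2\}$ and $A_2:=\{v_2-0.3\}$. We want to know what she should choose from $A:=\{v_1,v_3,0.1\}$. ◊

We need two results of Decadt, De Bock and De Cooman. The first is the basis of their algorithm.

**Theorem 2** ([8, Sect. 5]). *An option set $S$ belongs to $\operatorname{Ex}(\mathcal A)$ if and only if it contains a positive option, or $n\ge1$ and the following holds. For every $(u_1,\dots,u_n)\in A_1\times\dots\times A_n$, there are $s\in S\cup\{0\}$ and $\lambda_1,\dots,\lambda_n\ge0$, not all zero, such that $\sum_j\lambda_ju_j\le s$.*

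In particular, $\operatorname{Ex}(\mathcal A)$ is closed under finite supersets, and contains $\emptyset$ exactly when it contains $\{0\}$. It does not change if all options in $\mathcal A$ are multiplied by a positive constant.

The second result says that rejected options are never needed to reject other options. It is trivial for inconsistent assessments.

**Proposition 3** ([8, Appendix]). *Let $K=\operatorname{Ex}(\mathcal A)$ and $A\in\mathscr Q$. Then $C_K(A)-u\in K$ for all $u\in A\setminus C_K(A)$.*

## 3 Natural extension with a tolerance

A tolerance only has meaning once the unit of utility is fixed. We call $\mathcal A$ *bounded* if all its options take values in $[-1,1]$, as happens when the earlier choices involved utilities in $[0,1]$. The *width* of $\mathcal A$ is $\max_j|A_j|$. For observed choices, the width counts the options that were kept, however many were offered.

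Let $\mathcal A+\varepsilon:=\{A_1+\varepsilon,\dots,A_n+\varepsilon\}$. For $\varepsilon>0$, this is a weaker assessment. It says only that each rejected option would have been rejected, in favour of the chosen ones, had it carried an extra fee $\varepsilon$. We write
$$C_\varepsilon:=C_{\operatorname{Ex}(\mathcal A+\varepsilon)}.$$
So $C_0$ is the natural extension, and $C_\varepsilon(A)$ grows with $\varepsilon$ by Theorem 2.

**Definition 4.** *An* $\varepsilon$-approximation *of the natural extension in $A\in\mathscr Q$ is a set $B$ such that $C_0(A)\subseteq B\subseteq C_\varepsilon(A)$.*

The first inclusion makes the approximation conservative. The second makes it exact whenever the fee does not change the answer.

*Example 1.2.* To reject the sure $0.1$ from $A$, we need $S:=\{v_1-0.1,v_3-0.1\}$ to belong to the natural extension. For $i\in\{1,3\}$,
$$(v_i-v_2+\varepsilon)+(v_2-0.3+\varepsilon)=v_i-0.3+2\varepsilon.$$
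Theorem 2 therefore shows that $0.1\notin C_\varepsilon(A)$ for all $\varepsilon\le0.1$. ◊

In statements about running time, all numbers are rational, options are listed as vectors, and $N$ is the binary length of the input. The *Exponential Time Hypothesis* (ETH) says that 3-SAT requires time exponential in the number of variables. By [13], it implies that for some $\delta>0$, no algorithm decides 3-SAT for formulas with $M$ clauses in time $O(2^{\delta M})$.

Our main result is the following.

**Theorem 5.**

1. *There is a deterministic algorithm that, given a bounded assessment $\mathcal A$, an option set $A$ and a tolerance $\varepsilon\in(0,1]$, computes an $\varepsilon$-approximation in $A$. If $\mathcal A$ has width at most $k\ge2$, and $m:=\max\{1,|C_\varepsilon(A)|\}$, it uses at most*
$$(n+1)\,(|A|+1)^{m+1}\,d^{\,O(m\ln k/\varepsilon^2)}$$
*arithmetic operations and runs in time $N^{O(m\ln k/\varepsilon^2)}$. The implied constants are absolute, and $m$ need not be known in advance.*

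2. *Assume ETH. There is a constant $c>0$ such that the following holds for all integers $k,m\ge2$ and all rational $\varepsilon\in(0,1/500]$. Suppose that an algorithm computes $\varepsilon$-approximations in time $O(N^e)$, with $e\ge1$, for all consistent bounded assessments of width at most $k$ and all $A$ with $|A|=m$. Then*
$$e\ge c\,m\ln k/\varepsilon^2.$$

The lower bound applies to each fixed triple $(k,m,\varepsilon)$ separately. It cannot be avoided by tailoring an algorithm to particular values.

## 4 Searching for witnesses

We start with the problem of testing whether a single option set $S$ belongs to $\operatorname{Ex}(\mathcal A)$. For a probability mass function $p$ on $\mathcal X$, let $p\cdot u$ be the expectation of $u$. Let $\Delta_s$ be the set of mass functions $p$ with $p\cdot s\le0$.

**Definition 6.** *Let $S\in\mathscr Q$ be non-empty and without positive options. A* witness *for $(\mathcal A,S)$ consists of an option $u_j\in A_j$ for each $j$ and a mass function $p_s\in\Delta_s$ for each $s\in S$. Its* margin *is $\min_{s,j}p_s\cdot u_j$, taken to be $+\infty$ if $n=0$.*

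**Proposition 7.** *Let $S$ be as in Definition 6 and let $\tau\in\mathbb R$. If $S\notin\operatorname{Ex}(\mathcal A+\tau)$, then $(\mathcal A,S)$ has a witness with margin at least $-\tau$. If it has a witness with margin greater than $-\tau$, then $S\notin\operatorname{Ex}(\mathcal A+\tau)$.*

*Example 1.3.* Take $u_1=v_1-v_2$ and $u_2=v_2-0.3$. Use the mass function $(0.1,0.2,0.7)$ for $v_1-0.1$, and $(0.5,0.5,0)$ for $v_3-0.1$. This witness has margin $-0.1$, so the sure option survives every tolerance above $0.1$. With the same $u_1$ and $u_2$, the mass function $(0.6,0.4,0)$ shows that $v_1\in C_0(A)$. By symmetry, $C_0(A)=\{v_1,v_3\}$. ◊

The algorithm of [8] first fixes all of $u_1,\dots,u_n$. We instead keep a candidate for each $p_s$, and distinguish cases only for an option set $A_j$ that these candidates clearly violate. In each case, we correct one candidate. If the case is compatible with a witness of non-negative margin, then only few corrections can ever be needed, whatever $n$ is.

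Let $F_s$ be the set of extreme points of $\Delta_s$. It consists of the point masses in states $x$ with $s(x)\le0$ and, for each pair with $s(x)<0<s(y)$, the mass function on $\{x,y\}$ that gives $s$ expectation zero. Hence $1\le|F_s|\le d^2$. For a list $L$ of options in $[-1,1]^{\mathcal X}$, possibly with repetitions, define
$$\omega_L(q):=\prod_{u\in L}\Big(1+\frac\varepsilon2\,q\cdot u\Big),\qquad p(s,L):=\frac{\sum_{q\in F_s}\omega_L(q)\,q}{\sum_{q\in F_s}\omega_L(q)}\in\Delta_s.$$
Finally, fix an integer $T$ with
$$8\ln d/\varepsilon^2<T\le10\ln d/\varepsilon^2.$$
One exists because this interval has length greater than one.

**Algorithm 1.** Test, with tolerance $\varepsilon$, whether $S\in\operatorname{Ex}(\mathcal A)$.

```
 1  function Test(𝒜, S, ε)
 2      if S contains a positive option then return True
 3      if S is empty then S ← {0}
 4      return Search((A_1,…,A_n), an empty list L_s for each s ∈ S)

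 5  function Search((D_1,…,D_n), (L_s))
 6      if some L_s has length T then return True
 7      p_s ← p(s, L_s) for each s ∈ S
 8      if each D_j contains a u with p_s·u > −ε for all s then return False
 9      select an index j for which D_j contains no such u
10      for all u ∈ D_j do
11          pick s ∈ S with p_s·u ≤ −ε
12          call Search on a copy of the arguments, in which
                D_j is replaced by {u} and u is appended to L_s
13          if that call returns False then return False
14      return True
```

**Theorem 8.** *Let $\mathcal A$ be bounded and of width at most $k\ge2$, let $|S|\le m$ with $m\ge1$, and let $\varepsilon\in(0,1]$.*

1. *If Test returns False, then $S\notin\operatorname{Ex}(\mathcal A+\varepsilon)$.*
2. *If Test returns True, then $S\in\operatorname{Ex}(\mathcal B)\subseteq\operatorname{Ex}(\mathcal A)$, where $\mathcal B$ consists of the $A_j$ whose index was selected in line 9 during the run.*
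3. *Search is called at most $2d^{10m\ln k/\varepsilon^2}$ times, and line 9 is executed at most $d^{10m\ln k/\varepsilon^2}$ times.*

The algorithm solves no linear programs. Because line 12 replaces $D_j$ by a singleton, no branch makes the same case distinction twice.

*Example 1.4.* Let $\varepsilon=0.1$. The initial candidates for $v_1-0.1$ and $v_3-0.1$ are $(0.05,0.475,0.475)$ and $(0.475,0.475,0.05)$. Each option in $A_1$ has expectation $-0.425$ under one of them, so the search splits on $A_1$. In the branch of $v_i-v_2$, every candidate for $v_i-0.1$ gives the sum of $v_i-v_2$ and $v_2-0.3$ an expectation of at most $-0.2$. Line 8 therefore never returns False. Both branches end in line 6, and the sure option is rejected. ◊

## 5 Choosing from large option sets

We could obtain an $\varepsilon$-approximation by testing $(A-u)\setminus\{0\}$ for each $u\in A$, but this would put $|A|$ in the exponent. Proposition 3 lets us compare each option with the surviving ones only. Since we do not know which those are, we proceed in two steps.

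1. Run through the subsets $H$ of $A$ in order of increasing size. Stop at the first one for which $\mathrm{Test}\big(\tfrac12(\mathcal A+\tfrac\varepsilon2),\,H-u,\,\tfrac\varepsilon4\big)$ returns True for all $u\in A\setminus H$.
2. Return the set $B$ of all $u\in H$ for which $\mathrm{Test}\big(\mathcal A,\,(H\setminus\{u\})-u,\,\tfrac\varepsilon2\big)$ returns False.

The factor $\frac12$ in front of the assessment only serves to keep it bounded. The first step finds a shortlist of at most $|C_\varepsilon(A)|$ options, and the second removes those that should not be on it. This is the algorithm of Theorem 5(1).

For the E-admissible extension of [10], the dependence on $m$ disappears altogether. Let $\mathcal P(\mathcal A)$ be the set of mass functions under which each $A_j$ contains an option with positive expectation. That extension keeps $u\in A$ if $u$ maximises expectation over $A$ for some $p\in\mathcal P(\mathcal A)$.

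**Proposition 9.** *Let $\mathcal A$ be bounded and of width at most $k\ge2$, let $A\subseteq[0,1]^{\mathcal X}$ be finite, and let $\varepsilon\in(0,1]$. In time $N^{O(\ln k/\varepsilon^2)}$, one can compute a set $B\subseteq A$ that contains every option kept by the E-admissible extension, and each of whose options maximises expectation up to $\varepsilon$ for some $p\in\mathcal P(\mathcal A+\varepsilon)$.*

## 6 Simplifying assessments

How much of an assessment must be retained to justify a given conclusion? Without a tolerance, there is no bound in terms of $d$, $k$ and $m$. To see this, let $\mathbb I_x$ be the indicator of one of two states, and consider the option sets
$$\{i/n-\mathbb I_x,\ \mathbb I_x-(i+1)/n\},\qquad i=0,\dots,n-1.$$
They are inconsistent, because every tuple contains an option $u\le0$ or two options that sum to zero. If the $i$-th set is removed, however, giving $x$ probability $(i+\frac12)/n$ yields a witness for $\{0\}$ with positive margin. So all $n$ sets are needed.

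With a tolerance, the number of option sets needed is independent of $n$ and polynomial in $d$. We can determine the degree without any complexity assumption.

**Theorem 10.** *Let $k\ge2$, $m\ge1$ and $\varepsilon\in(0,1]$.*

1. *If $\mathcal A$ is bounded and of width at most $k$, $|S|\le m$ and $S\in\operatorname{Ex}(\mathcal A+\varepsilon)$, then $S\in\operatorname{Ex}(\mathcal B)$ for some $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\le d^{10m\ln k/\varepsilon^2}$.*
2. *If $\varepsilon\le1/500$, then for infinitely many $d$ there are such $\mathcal A$ and $S$, with $\mathcal A$ consistent, for which every $\mathcal B\subseteq\mathcal A$ with $S\in\operatorname{Ex}(\mathcal B)$ satisfies $|\mathcal B|\ge d^{\,c'm\ln k/\varepsilon^2}$. Here $c'>0$ is an absolute constant.*

Algorithm 1 finds the set $\mathcal B$ of the first part. It therefore accompanies each rejection with a list of earlier choices from which that rejection follows exactly.

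## 7 Limits to what is feasible

Both lower bounds have the same source. A mass function on $d$ states can store about $\ln d/\varepsilon^2$ symbols from an alphabet of size $k$, in such a way that each symbol shifts the expectation of a corresponding option by a multiple of $\varepsilon$. An option set of size $k$ can force a symbol to be stored. A witness with $m$ mass functions can thus be made to hold about $m\ln k\ln d/\varepsilon^2$ bits, and the rest of the assessment can impose constraints on these bits.

The same construction shows what happens if a restriction in Theorem 5(1) is dropped.

**Proposition 11.** *Consider only consistent bounded assessments.*

1. *For width two and arbitrary $A$, computing a $\frac1{500}$-approximation is NP-hard.*
2. *For arbitrary width and $|A|=2$, ETH rules out computing a $\frac1{500}$-approximation in time $N^{o(\ln N)}$.*
3. *For width two, ETH rules out distinguishing $\{s\}\in\operatorname{Ex}(\mathcal A)$ from $\{s+\frac14\}\notin\operatorname{Ex}(\mathcal A)$ in polynomial time, even for $s\in[-1,1]^{\mathcal X}$.*

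The first statement contrasts with Proposition 9. The second matches the time $N^{O(\ln N)}$ that Theorem 5(1) gives in that case. The third explains why we attach the tolerance to the earlier choices: a tolerance on the new choice alone does not make inference tractable.

## 8 Conclusion and future work

Up to any fixed tolerance, the natural extension can be evaluated in polynomial time as long as the earlier choices and the inferred one each leave a bounded number of options. The exponent $m\ln k/\varepsilon^2$ is optimal up to a constant factor. For running time this holds under ETH, and for the number of earlier choices behind a conclusion it holds unconditionally.

These are worst-case results. The exponent is large for small tolerances, the constants in the upper and lower bounds are far apart, and we have not run experiments. It would be useful to test the search in combination with the feasibility checks and simplification rules of [8], which can close branches early. It also remains to find the exact constant in the exponent, and to treat structured state spaces that are too large to list.

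## Appendix

**Proof of Proposition 7.** Replacing $\mathcal A$ by $\mathcal A+\tau$ adds $\tau$ to every margin, so we may take $\tau=0$. Each $\Delta_s$ is non-empty because $s$ is not positive. If $n=0$, a witness with margin $+\infty$ therefore exists, and $S\notin\operatorname{Ex}(\mathcal A)$ by Theorem 2. So let $n\ge1$.

Suppose that $S\notin\operatorname{Ex}(\mathcal A)$, and take a tuple $(u_1,\dots,u_n)$ for which the condition in Theorem 2 fails. Fix $s\in S$, and assume that no mass function gives all of $u_1,\dots,u_n,-s$ a non-negative expectation. By the minimax theorem, some convex combination
$$\sum_{j=1}^n\lambda_ju_j-\lambda_0s$$
is then strictly negative in every state. The weights $\lambda_1,\dots,\lambda_n$ are not all zero, because $s$ is not positive. If $\lambda_0=0$, then $\sum_j\lambda_ju_j\le0$. Otherwise $\sum_j(\lambda_j/\lambda_0)u_j\le s$. Both contradict the choice of the tuple. So for each $s$ there is a $p_s\in\Delta_s$ with $p_s\cdot u_j\ge0$ for all $j$.

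Conversely, take a witness with positive margin and any $\lambda_1,\dots,\lambda_n\ge0$ that are not all zero. For every $s\in S$,
$$p_s\cdot\sum_j\lambda_ju_j>0\ge p_s\cdot s.$$
Hence $\sum_j\lambda_ju_j\not\le s$. Since $S$ is non-empty, also $\sum_j\lambda_ju_j\not\le0$. Theorem 2 gives $S\notin\operatorname{Ex}(\mathcal A)$. ∎

The next lemma is the standard estimate for multiplicative weights [4].

**Lemma 12.** *Let $s$ be an option that is not positive, and let $u_1,\dots,u_T\in[-1,1]^{\mathcal X}$ satisfy $p(s,(u_1,\dots,u_{i-1}))\cdot u_i\le-\varepsilon$ for all $i$. Then no $p\in\Delta_s$ satisfies $p\cdot u_i\ge0$ for all $i$.*

*Proof.* Let $L_i:=(u_1,\dots,u_i)$ and $W_i:=\sum_{q\in F_s}\omega_{L_i}(q)$. Then $W_0\le d^2$ and
$$W_i=W_{i-1}\Big(1+\frac\varepsilon2\,p(s,L_{i-1})\cdot u_i\Big)\le W_{i-1}\exp(-\varepsilon^2/2).$$
So $W_T\le d^2\exp(-\varepsilon^2T/2)$.

Suppose that such a $p$ exists. As $p$ is a convex combination of $F_s$, some $q\in F_s$ satisfies $\sum_iq\cdot u_i\ge0$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get
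$$W_T\ge\omega_{L_T}(q)\ge\exp(-\varepsilon^2T/4).$$
The two bounds imply $T\le8\ln d/\varepsilon^2$, contradicting the choice of $T$. ∎

**Proof of Theorem 8.** If $S$ contains a positive option, then $S\in\operatorname{Ex}(\emptyset)$ and all claims hold. Replacing $\emptyset$ by $\{0\}$ does not affect membership of a natural extension. So we may assume that $S$ is as in Definition 6.

(1) The value False can only originate in line 8. Since always $D_j\subseteq A_j$, the candidates and options found there form a witness with margin greater than $-\varepsilon$. Now apply Proposition 7.

(2) Suppose that Test returns True. Then every call returned True and every loop was completed. Let $J$ be the set of selected indices. We show that $(\mathcal B,S)$ has no witness with non-negative margin, after which Proposition 7 gives $S\in\operatorname{Ex}(\mathcal B)$.

Assume that $(u_j)_{j\in J}$ and $(p^*_s)_{s\in S}$ form such a witness. Start at the first call of Search. Whenever an index $j$ is selected, move to the recursive call for $u=u_j$. This is possible because each move preserves the property that $u_j\in D_j$ for all $j\in J$. The path must end in a call that returns in line 6, so some $L_s$ has length $T$. By line 11, this list satisfies the hypothesis of Lemma 12. But all its entries are among the $u_j$, and so have non-negative expectation under $p_s^*\in\Delta_s$. This is a contradiction.

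(3) The depth of a call equals the total length of its lists. A call that reaches line 9 thus has depth at most $m(T-1)\le mT-1$, and it makes at most $k$ recursive calls. So at most $\sum_{i<mT}k^i\le k^{mT}$ calls reach line 9, and there are at most $2k^{mT}$ calls in all. Finally, $k^{mT}\le d^{10m\ln k/\varepsilon^2}$. ∎

**Proof of Theorem 5(1).** We analyse the two steps of Section 5. By Theorem 8 and invariance under scaling, a test in the first step returns True if $H-u\in\operatorname{Ex}(\mathcal A+\varepsilon)$, and only if $H-u\in\operatorname{Ex}(\mathcal A+\varepsilon/2)$.

By Proposition 3, the set $C_\varepsilon(A)$ passes all its tests. The first step therefore stops with $|H|\le m$. For $u\in A\setminus H$, the set $(A-u)\setminus\{0\}$ includes $H-u$, and so belongs to $\operatorname{Ex}(\mathcal A+\varepsilon/2)$. Hence
$$C_0(A)\subseteq C_{\varepsilon/2}(A)\subseteq H.$$

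If the second step removes $u$, then $(H\setminus\{u\})-u\in\operatorname{Ex}(\mathcal A)$, so $u\notin C_0(A)$. This proves that $C_0(A)\subseteq B$.

If $u\in H\setminus C_{\varepsilon/2}(A)$, then $C_{\varepsilon/2}(A)\subseteq H\setminus\{u\}$. Proposition 3 gives $(H\setminus\{u\})-u\in\operatorname{Ex}(\mathcal A+\varepsilon/2)$, so $u$ is removed. This proves that $B\subseteq C_{\varepsilon/2}(A)\subseteq C_\varepsilon(A)$.

There are at most $(|A|+1)^{m+1}+m$ tests, each on at most $m$ options. By Theorem 8, each makes $d^{O(m\ln k/\varepsilon^2)}$ calls. A call uses $O(nkmd+md^3T)$ arithmetic operations, where $T=O(\ln d/\varepsilon^2)$. The factors other than $n$ are absorbed in the power of $d$, which gives the stated count.

Every weight is a product of at most $T$ rationals of length polynomial in $N$, and every candidate involves at most $d^2$ weights. All numbers therefore have length polynomial in $N$ and $T$. The bound on the running time follows. ∎

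**Proof of Proposition 9.** For $u\in A$, let $\mathcal A_u:=\mathcal A\cup\{\{u-v\}:v\in A\setminus\{u\}\}$. Put $u$ in $B$ if $\mathrm{Test}(\mathcal A_u,\{0\},\varepsilon)$ returns False.

If the E-admissible extension keeps $u$, the corresponding mass function gives a witness with non-negative margin for every subset of $\mathcal A_u$. By the proof of Theorem 8(2), the test cannot return True. Conversely, if it returns False, line 8 provides a $p\in\mathcal P(\mathcal A+\varepsilon)$ with $p\cdot u>p\cdot v-\varepsilon$ for all $v\in A$. The running time is bounded as in the previous proof, with $m=1$. ∎

We now prepare the lower bounds. Fix $\varepsilon\in(0,1/500]$, and let $r$ be the largest odd integer not exceeding $1/(180000\,\varepsilon^2)$. Then $r\ge1$ and $r\ge1/(540000\,\varepsilon^2)$. Define
$$\gamma:=2^{-(r-1)}\binom{r-1}{(r-1)/2},\qquad\sigma:=16\varepsilon.$$
The bound $4^{-i}\binom{2i}{i}\ge1/(2\sqrt i)$ for $i\ge1$, together with $\gamma=1$ for $r=1$, gives $1\ge\gamma\ge1/\sqrt{2r}\ge300\varepsilon$. In particular,
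$$\sigma<\gamma/16\le1/16.\tag{1}$$

**Lemma 13.** *Let $\kappa,b\ge1$ be integers, $\Gamma:=\{0,1\}^\kappa$ and $t:=rb$. There are a set $Y$ of size $2^{\kappa+r+b}$ and functions $g_{j,a}\colon Y\to\{-1,1\}$, for $1\le j\le t$ and $a\in\Gamma$, with the following property. For every word $z\in\Gamma^t$, some mass function $\pi_z$ on $Y$ satisfies*
$$\pi_z\cdot g_{j,a}=\begin{cases}\gamma&\text{if }a=z_j,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Let $Y:=\Gamma\times\{-1,1\}^r\times\{-1,1\}^b$. Identify the positions $j$ with the pairs $(l,\beta)\in\{1,\dots,r\}\times\{1,\dots,b\}$, and set
$$g_{(l,\beta),a}(\alpha,h,y):=(-1)^{a\cdot\alpha}h_l\,y_\beta.$$
Under $\pi_z$, let $\alpha$ and $h$ be independent and uniform, and let
$$y_\beta:=\operatorname{sign}\sum_{l=1}^r\xi_{l,\beta},\qquad\text{where }\xi_{l,\beta}:=(-1)^{z_{(l,\beta)}\cdot\alpha}h_l.$$
The sum is non-zero because $r$ is odd.

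Given $\alpha$, the signs $\xi_{1,\beta},\dots,\xi_{r,\beta}$ are independent and uniform. Those other than $\xi_{l,\beta}$ sum to zero with probability $\gamma$, and then $y_\beta=\xi_{l,\beta}$. Otherwise they determine $y_\beta$ on their own. The conditional expectation of $\xi_{l,\beta}y_\beta$ given $\alpha$ is therefore $\gamma$.

It follows that $\pi_z\cdot g_{j,a}$ is $\gamma$ times the average of $(-1)^{(a+z_j)\cdot\alpha}$ over $\alpha$. This average is one if $a=z_j$ and zero otherwise. ∎

Next, we translate conditions on several mass functions into assessments. Let $Y$ be any non-empty finite set and let $\mu\ge1$. A *requirement* is a non-empty finite set of pairs $(i,f)$, with $i\in\{1,\dots,\mu\}$ and $f\colon Y\to[-2,2]$. Mass functions $P_1,\dots,P_\mu$ on $Y$ *meet it with slack* $\tau$ if $P_i\cdot f\ge-\tau$ for at least one of its pairs.

Take the state space $\mathcal X:=\{*\}\cup(\{1,\dots,\mu\}\times Y)$, and define the options
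$$u_{i,f}(x):=\begin{cases}\varepsilon+f(y)/4&\text{if }x=(i,y),\\ \varepsilon&\text{otherwise,}\end{cases}\qquad s_i(x):=\begin{cases}-\frac12&\text{if }x\in\{i\}\times Y,\\ \frac12&\text{otherwise.}\end{cases}$$
Let $S:=\{s_1,\dots,s_\mu\}$. For a finite set $\mathcal R$ of requirements, let
$$\mathcal A(\mathcal R):=\big\{\{u_{i,f}:(i,f)\in R\}:R\in\mathcal R\big\}.$$
This assessment arises from choices in which zero is rejected in favour of each of its option sets.

**Lemma 14.** *The assessment $\mathcal A(\mathcal R)$ is bounded and consistent. Moreover:*

1. *If some $P_1,\dots,P_\mu$ meet all of $\mathcal R$ with slack zero, then neither $S$ nor $S+\frac14$ belongs to $\operatorname{Ex}(\mathcal A(\mathcal R))$.*
2. *If no $P_1,\dots,P_\mu$ meet all of $\mathcal R$ with slack $\sigma$, then $S\in\operatorname{Ex}(\mathcal A(\mathcal R)+\varepsilon)$.*

*Proof.* Boundedness is clear. The point mass in $*$ gives a witness for $\{0\}$ with margin at least $\varepsilon$. By Proposition 7, $\operatorname{Ex}(\mathcal A(\mathcal R))\ne\mathscr Q$, so the assessment is consistent.

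(1) Let $p_i$ be the copy of $P_i$ on $\{i\}\times Y$. Then $p_i\cdot s_i=-\frac12$. From each requirement, select a pair $(i,f)$ with $P_i\cdot f\ge0$. Its option satisfies $p_i\cdot u_{i,f}\ge\varepsilon$, and $p_{i'}\cdot u_{i,f}=\varepsilon$ for $i'\ne i$. We thus have a witness with positive margin for both $S$ and $S+\frac14$, and Proposition 7 applies.

(2) Suppose that $S\notin\operatorname{Ex}(\mathcal A(\mathcal R)+\varepsilon)$. Proposition 7 gives a witness with margin at least $-\varepsilon$ and mass functions $p_i\in\Delta_{s_i}$. The probability $\theta_i$ that $p_i$ gives to $\{i\}\times Y$ is at least $\frac12$. Let $P_i$ be the corresponding conditional mass function on $Y$. For each option $u_{i,f}$ in the witness,
$$\varepsilon+\tfrac14\theta_i\,P_i\cdot f=p_i\cdot u_{i,f}\ge-\varepsilon,$$
so $P_i\cdot f\ge-16\varepsilon$. All requirements are therefore met with slack $\sigma$. ∎

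Both lower bounds use the functions of Lemma 13 and the requirements
$$\{(i,\ g_{j,a}-\gamma):a\in\Gamma\}\qquad\text{for }1\le i\le\mu\text{ and }1\le j\le t.\tag{R1}$$
These have size $2^\kappa$. For any words $z^1,\dots,z^\mu$, the mass functions $\pi_{z^1},\dots,\pi_{z^\mu}$ meet them with slack zero. Conversely, if $P_1,\dots,P_\mu$ meet them with slack $\sigma$, we can select words $z^1,\dots,z^\mu\in\Gamma^t$ such that
$$P_i\cdot g_{j,z^i_j}\ge\gamma-\sigma\qquad\text{for all }i\text{ and }j.\tag{2}$$

**Proof of Theorem 10.** For the first part, Test returns True by Theorem 8(1). The other two statements of that theorem provide $\mathcal B$.

For the second part, let $\mu:=m$ and $\kappa:=\lfloor\log_2k\rfloor$, and apply Lemma 13 with a large $b$. Let $Y_0:=\{1,\dots,t\}\times\Gamma^m$. We use Lemma 14 with the set $Y\times Y_0$, and regard functions on either factor as functions on this product. For $z\in\Gamma^t$, define
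$$G_z:=\frac1t\sum_{j=1}^tg_{j,z_j}\ \text{ on }Y,\qquad \varphi_{i,z}(j,a_1,\dots,a_m):=\begin{cases}1&\text{if }a_i=z_j\\0&\text{otherwise}\end{cases}\ \text{ on }Y_0.$$
Let $\mathcal R$ consist of (R1) and the requirements
$$\big\{(i,\ \tfrac78\gamma-G_z),\ (1,\ \varphi_{i,z}-\tfrac78)\big\}\qquad\text{for all }i\text{ and }z\in\Gamma^t,\tag{R2}$$
$$\Big\{\Big(1,\ \tfrac34-\tfrac1m\textstyle\sum_{i=1}^m\varphi_{i,z^i}\Big)\Big\}\qquad\text{for all }z^1,\dots,z^m\in\Gamma^t.\tag{R3}$$
Then $\mathcal A:=\mathcal A(\mathcal R)$ has width at most $k$.

Suppose that $P_1,\dots,P_m$ meet all of $\mathcal R$ with slack $\sigma$, and select words as in (2). By (1),
$$P_i\cdot(\tfrac78\gamma-G_{z^i})\le\sigma-\gamma/8<-\sigma.$$
So (R2) forces $P_1\cdot\varphi_{i,z^i}\ge\frac78-\sigma$ for every $i$. The function in (R3) for these words then has expectation at most $\sigma-\frac18<-\sigma$, a contradiction. Lemma 14(2) gives $S\in\operatorname{Ex}(\mathcal A+\varepsilon)$.

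Now take any tuple of words $w=(w^1,\dots,w^m)$. Let $Q_w$ be the distribution on $Y_0$ of $(j,w^1_j,\dots,w^m_j)$ for uniform $j$, and let $P_i:=\pi_{w^i}\times Q_w$. If a word $z$ agrees with $w^i$ in a fraction $\rho$ of its positions, then
$$P_i\cdot G_z=\gamma\rho\qquad\text{and}\qquad P_1\cdot\varphi_{i,z}=\rho.$$
So (R1) and (R2) are met with slack zero. The requirement (R3) for $(z^1,\dots,z^m)$ fails only if this tuple agrees with $w$ in more than $\frac34mt$ of the $mt$ positions.

Fix $(z^1,\dots,z^m)$, choose $w$ uniformly, and let $Z$ be the number of agreements. The expectation of $2^{\kappa Z}$ is
$$(2-2^{-\kappa})^{mt}\le2^{0.6\kappa mt},$$
where we use $1.5<2^{0.6}$ for $\kappa=1$, and $2<2^{0.6\kappa}$ for $\kappa\ge2$. By Markov's inequality, each requirement in (R3) fails for at most a fraction $2^{-0.15\kappa mt}$ of the tuples $w$.

Let $\mathcal B\subseteq\mathcal A$ satisfy $S\in\operatorname{Ex}(\mathcal B)$. Write $\mathcal B=\mathcal A(\mathcal R')$ with $\mathcal R'\subseteq\mathcal R$ and $|\mathcal R'|=|\mathcal B|$. By Lemma 14(1), for every $w$ some requirement in $\mathcal R'$ must fail. Hence $|\mathcal B|\ge2^{0.15\kappa mrb}$.

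The number of states is $d=1+m\,2^{\kappa+r+b}\,rb\,2^{\kappa m}$, which is at most $2^{2b}$ for all large $b$. So $|\mathcal B|\ge d^{0.075\kappa mr}$. The claim follows because $\kappa\ge\frac12\ln k$ and $r\ge1/(540000\,\varepsilon^2)$. ∎

**Proof of Theorem 5(2).** Consider a formula with $M$ clauses, each with exactly three occurrences of literals, repetitions allowed. It is satisfiable if and only if we can mark some occurrences so that every clause has a marked one and no two complementary occurrences are both marked.

We describe the reduction for arbitrary $\mu,\kappa\ge1$. Divide the clauses into $\mu$ blocks of at most $\lceil M/\mu\rceil$ clauses, and apply Lemma 13 with
$$b:=\left\lceil\frac{3\lceil M/\mu\rceil}{\kappa r}\right\rceil\le\frac{3M}{\mu\kappa r}+4.$$
A word in $\Gamma^t$ has $\kappa rb$ bits, so we can reserve a separate bit for each occurrence in a block. For an occurrence $o$, let $i(o)$ be its block and $j(o)$ the position of the symbol that holds its bit. A symbol $a\in\Gamma$ *marks* $o$ if that bit is one in $a$.

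Let $\mathcal R$ consist of (R1) and two further families. For each clause, with occurrences $o_1,o_2,o_3$ in block $i$, and all symbols $a_1,a_2,a_3$ such that no $a_\nu$ marks $o_\nu$, include
$$\Big\{\Big(i,\ \tfrac23\gamma-\tfrac13\textstyle\sum_{\nu=1}^3g_{j(o_\nu),a_\nu}\Big)\Big\}.\tag{R4}$$
For all complementary occurrences $o,o'$, all $a$ that mark $o$ and all $a'$ that mark $o'$, include
$$\big\{(i(o),\,-g_{j(o),a}),\ (i(o'),\,-g_{j(o'),a'})\big\}.\tag{R5}$$

Suppose that the formula is satisfiable. Encode a valid marking in words $z^1,\dots,z^\mu$ and take $P_i:=\pi_{z^i}$. In (R4), at least one $a_\nu$ differs from the encoded symbol, so the three expectations sum to at most $2\gamma$. In (R5), at least one of $a$ and $a'$ differs from the encoded symbol, so one of the two expectations is zero. All requirements are thus met with slack zero.

Conversely, suppose that all requirements are met with slack $\sigma$, and select words as in (2). These words define a marking. If some clause had no marked occurrence, the corresponding function in (R4) would have expectation at most $\sigma-\gamma/3<-\sigma$. If two complementary occurrences were marked, both functions in the corresponding requirement (R5) would have expectation at most $\sigma-\gamma<-\sigma$. So the marking is valid and the formula is satisfiable.

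Let $\mathcal A:=\mathcal A(\mathcal R)$ and $A:=S\cup\{0\}$. The assessment has width at most $2^\kappa$, and is bounded and consistent by Lemma 14. By the same lemma, $0\in C_0(A)$ if the formula is satisfiable, and $0\notin C_\varepsilon(A)$ otherwise. Every $\varepsilon$-approximation in $A$ therefore decides satisfiability.

The instance has $d=1+\mu2^{\kappa+r+b}$ states. For fixed $\varepsilon$, its entries come from a fixed finite set of rationals. Its length and the time needed to construct it are at most $d$ times a polynomial in $M$, $\mu$ and $2^\kappa$.

Now fix $k$ and $m$, and take $\mu:=m-1$ and $\kappa:=\lfloor\log_2k\rfloor$. An algorithm with running time $O(N^e)$, where $e\ge1$, then decides 3-SAT in time
$$M^{O(1)}\,2^{3eM/(\mu\kappa r)}.$$
Under ETH, this forces $e\ge\delta\mu\kappa r/3$. The claim follows because $\mu\ge m/2$, $\kappa\ge\frac12\ln k$ and $r\ge1/(540000\,\varepsilon^2)$. ∎

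**Proof of Proposition 11.** We use the reduction from the previous proof. For $\varepsilon=1/500$, we have $r=1$.

(1) Take $\kappa:=1$ and $\mu:=M$. Then $b=3$ and $d=1+32M$, so the reduction runs in polynomial time.

(2) Take $\mu:=1$ and $\kappa:=\lceil\sqrt{3M}\rceil$. Then $b\le\kappa$, so the instance has length $N=2^{O(\sqrt M)}$ and can be constructed in time $2^{O(\sqrt M)}$. A running time $N^{o(\ln N)}$ would decide 3-SAT in time $2^{o(M)}$.

(3) Take $\mu:=\kappa:=1$ and any rational $\varepsilon\in(0,1/500]$. By Lemma 14, $\{s_1+\frac14\}\notin\operatorname{Ex}(\mathcal A)$ if the formula is satisfiable. Otherwise, $\{s_1\}\in\operatorname{Ex}(\mathcal A+\varepsilon)\subseteq\operatorname{Ex}(\mathcal A)$. An algorithm that distinguishes these cases in time $O(N^e)$, with $e\ge1$, must therefore satisfy $e\ge\delta r/3$. This is impossible, because $r$ grows without bound as $\varepsilon$ tends to zero. ∎
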